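\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathrm{K}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A sharp resolution limit for the structure preserving shift-invert infinite Arnoldi method with commensurate delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
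We determine how many eigenfunctions of a Hamiltonian delay eigenvalue problem can be resolved by $m$ iterations of the structure preserving infinite Arnoldi method of Appeltans and Michiels. We assume exact arithmetic, commensurate delays, a characteristic determinant without repeated delay-dependent factors, and a fixed polynomial initial function that excites infinitely many eigenvalues. For every real or imaginary shift, the Krylov subspace resolves the eigenfunctions of at most $(2\rho/\pi)\kappa m+O(1)$ pairs $\pm\lambda$, in the sense that all other pairs have errors bounded below by an inverse polynomial. Here $\rho=\coth\rho$, so that $2\rho/\pi=0.7637\ldots$, and $\kappa\le1$ is an algebraic invariant of the problem and the initial function. The constant is sharp. It is attained, with exponentially accurate computed eigenvalues, by an imaginary shift that grows linearly with $m$ and whose normalized value is the Laplace limit $0.6627\ldots$. For a fixed imaginary shift the sharp constant is $2/\pi$. For the problems that arise in $\mathcal H_\infty$-norm computation we show that $\kappa\le r/(r+1)$, where $r$ is the joint rank of the delay matrices. The proofs rest on a description of the functionals that annihilate the Krylov subspace by entire functions of exponential type.
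\end{abstract}

\section{Introduction}
The subject of this paper is the nonlinear eigenvalue problem (NLEVP) $M(\lambda)v=0$ with characteristic matrix
\begin{equation}\label{eq:M}
M(z):=zI_{2n}-\sum_{k=-K}^{K}H_ke^{khz},
\end{equation}
where $h>0$, $K\ge1$, and the matrices $H_k\in\R^{2n\times2n}$ satisfy
\[
(JH_{-k})^\top=JH_k,\qquad J:=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
The delays are thus commensurate, and the eigenvalues come in pairs $\pm\lambda$. Such problems occur in level set methods for the $\mathcal H_\infty$-norm of a time-delay system with state matrices $A_0,\dots,A_K$ \cite{MG}. In that application
\begin{equation}\label{eq:hinf}
H_{-k}=\diag(A_k,0),\qquad H_k=\diag(0,-A_k^\top),\qquad k=1,\dots,K.
\end{equation}

Appeltans and Michiels \cite{AM} combined the infinite Arnoldi method \cite{JMM} with the structure preserving transformation of Mehrmann and Watkins \cite{MW}. Put $\tau=Kh$ and $X=C([-\tau,\tau],\C^{2n})$, and let $\HH\psi=\psi'$ on the continuously differentiable functions with
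\[
\mathcal B\psi:=\psi'(0)-\sum_{k=-K}^KH_k\psi(kh)=0.
\]
The eigenvalues of $\HH$ are those of the NLEVP. Choose a real or imaginary shift $\sigma$, which is always assumed not to be an eigenvalue, and an initial function $\phi$. With $\RR_\sigma:=\HH^2-\sigma^2$, the first $m$ iterations of the method build
\[
\KK_{m+1}:=\Span\{\phi,\RR_\sigma^{-1}\phi,\dots,\RR_\sigma^{-m}\phi\}.
\]
The method returns the numbers $\pm\sqrt{1/\mu+\sigma^2}$, where $\mu$ runs through the Ritz values of $\RR_\sigma^{-1}$ on $\KK_m$. Each Ritz value represents a whole pair, so one might hope to gain one pair per iteration. The influence of the inner product and of the initial function on the convergence is left open in \cite[Section~7]{AM}.

Our goal is to find out how far any tuning of this method can go. We work in exact arithmetic and under the following assumption, in which $\mathsf M(z,w):=zI_{2n}-\sum_kH_kw^k$ and $\mathsf D:=\det\mathsf M$.

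\begin{assumption}\label{ass}
Firstly, $\mathsf D$ has no repeated nonzero root when viewed as a Laurent polynomial in $w$ over the field $\C(z)$. Secondly, $\phi$ is a real vector-valued polynomial, independent of $m$ and $\sigma$, with a nonzero spectral component at infinitely many eigenvalues.
\end{assumption}

Let $\rho=1.1996\ldots$ be the positive solution of $\coth\rho=\rho$, and let $\beta:=\sqrt{\rho^2-1}=0.6627\ldots$ be the Laplace limit. We attach to $M$ and $\phi$ two lengths $0<L_0\le L$, and put $\kappa:=L_0/L$. Call a pair $\pm\lambda$ \emph{resolved} if $\KK_{m+1}$ approximates a combination of its eigenfunctions with relative error below $(2+m+|\sigma|+|\lambda|)^{-C_0}$, where $C_0$ is a sufficiently large constant. We prove that, for all $m$ and all real or imaginary shifts,
\begin{equation}\label{eq:main}
\#\{\text{resolved pairs}\}\le\frac{2\rho}{\pi}\,\kappa\,m+C,\qquad\frac{2\rho}\pi=0.7637\ldots.
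\end{equation}
This is a statement about the subspace, so it applies to every inner product and every way of extracting eigenfunctions. The constant cannot be lowered. For suitable shifts $\sigma\approx\jmath\beta\cdot2m/L$, with $\jmath$ the imaginary unit, it is attained asymptotically, both by the subspace and by the eigenvalues that the method returns. A fixed imaginary shift, including zero, gives exactly the constant $2/\pi$. For the structure \eqref{eq:hinf} we show that $\kappa\le r/(r+1)$, where $r$ is the rank of $[A_1\ \cdots\ A_K]$. With a delay term of rank one, resolving $p$ pairs therefore takes at least $2.618\,p-C$ iterations.

The closest earlier results concern Hermitian problems. Kuijlaars \cite{Ku} used a constrained equilibrium problem to describe which eigenvalues the Lanczos method finds, and Beckermann, G\"uttel and Vandebril \cite{BGV} extended this theory to rational Ritz values. The potential in Section~\ref{sec:extremal} is of the same kind as theirs. The fraction $2/\pi$ is familiar from spectral differentiation matrices \cite{WT}. These results do not apply to $\HH$, which is not normal and whose eigenfunctions need not be complete. Indeed, the eigenvalue distribution does not determine the answer here: it gives $L_0$, whereas the convergence is governed by $L$. For non-normal operators, Nevanlinna \cite{Ne} related Krylov convergence to the growth of the resolvent. Exponential types are also the classical tool for completeness questions in delay equations \cite{HV}. We use both ideas. To our knowledge, no bound like \eqref{eq:main} was known for an infinite Arnoldi method.

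Section~\ref{sec:prelim} collects preliminary results. Section~\ref{sec:model} translates approximation from the Krylov subspace into an extremal problem for entire functions, which is solved up to polynomial factors in Section~\ref{sec:extremal}. Sections~\ref{sec:limit} and~\ref{sec:sharp} prove \eqref{eq:main} and its sharpness. Section~\ref{sec:examples} evaluates $\kappa$, and Section~\ref{sec:concl} concludes.

\section{Preliminary results}\label{sec:prelim}
\subsection{Notation}
Errors are measured in any fixed norm on $X$ with
\[
c\|\psi\|_{L^2}\le\|\psi\|\le C\|\psi\|_\infty .
\]
This includes the Chebyshev norm of \cite{AM}, which is equivalent to the $L^2$ norm with weight $(\tau^2-\theta^2)^{-1/2}$. We also use $\|\psi\|_*:=|\psi(0)|+\|\psi\|_{L^2}$. Spans in $X$ are complex. If $\mathcal V_\lambda$ is the span of the eigenfunctions of $\lambda$ and $-\lambda$, the error of this pair is
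\[
\varepsilon_m(\lambda):=\min\{\|\varphi-\psi\|:\ \varphi\in\mathcal V_\lambda,\ \|\varphi\|=1,\ \psi\in\KK_{m+1}\}.
\]
We minimize over $\varphi$ because, for a simple pair, the Krylov subspace sees only one direction in $\mathcal V_\lambda$.

Positive constants $c$ and $C$ may depend on $M$, $\phi$ and the norm, but not on $m$, $\sigma$ or $\lambda$. We write $A\lesssim B$ if
\[
A\le(2+m+|\sigma|+|z|)^CB,
\]
where $z$ is the point or eigenvalue at which the estimate is made. Thus $\lesssim$ \emph{hides polynomial factors}. Parameters on which neither side depends are omitted from the factor.

\subsection{Properties of the spectrum}
The Hamiltonian structure gives $(J\mathsf M(z,w))^\top=J\mathsf M(-z,1/w)$, and hence $\mathsf D(-z,1/w)=\mathsf D(z,w)$. In particular $D(z):=\det M(z)$ is even, and its simple zeros are nonzero. Variation of constants gives
\begin{equation}\label{eq:resolvent}
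(z-\HH)^{-1}\psi(\theta)=e^{z\theta}M(z)^{-1}\Big(\psi(0)-\sum_kH_k\int_0^{kh}e^{z(kh-t)}\psi(t)\dd t\Big)-\int_0^\theta e^{z(\theta-t)}\psi(t)\dd t.
\end{equation}
For fixed $z$ outside the spectrum, this operator is bounded from $\|\cdot\|_*$ to $\|\cdot\|_\infty$ and from $C^j$ to $C^{j+1}$. Let $P_\zeta$ denote the spectral projector of $\HH$ for $\{\zeta,-\zeta\}$. It is zero if $\zeta$ is not an eigenvalue.

\begin{lemma}\label{lem:spectrum}
All but finitely many eigenvalues are simple. Every eigenvalue $\lambda$ satisfies $e^{|\Re\lambda|}\lesssim1$ and has distance $\gtrsim1$ from the other eigenvalues. If $\lambda$ is simple, then $|D'(\lambda)|\gtrsim1$ and $\|P_\lambda\psi\|_\infty\lesssim\|\psi\|_*$.
\end{lemma}
\begin{proof}
It suffices to treat large $\lambda$. Cauchy's bound for the roots of $\mathsf D(\lambda,\cdot)$ and for their reciprocals gives $|e^{\pm h\lambda}|\lesssim1$. Next, $D'(z)=\mathsf D_1(z,e^{hz})$ with $\mathsf D_1=\partial_z\mathsf D+hw\,\partial_w\mathsf D$. Suppose that $\mathsf D$ and $\mathsf D_1$ share a nonzero algebraic root $w(z)$. Since $\partial_w\mathsf D\ne0$ at this root, differentiating $\mathsf D(z,w(z))=0$ gives $w'=hw$. No nonzero algebraic function satisfies this equation. Hence some combination of $\mathsf D$ and $\mathsf D_1$, with coefficients in $\C[z,w,w^{-1}]$, is a nonzero polynomial in $z$ alone. Evaluation at $(\lambda,e^{h\lambda})$ gives $|D'(\lambda)|\gtrsim1$. Separation follows because $|D''|\lesssim1$ in the unit disc around $\lambda$. The bound on $P_\lambda$ follows by taking residues in \eqref{eq:resolvent}.
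\end{proof}

We also need two classical facts on exponential polynomials.

\begin{lemma}\label{lem:exp}
Let $\Delta(z)=\sum_jp_j(z)e^{t_jz}$ be a finite sum with nonzero polynomials $p_j$ and distinct real exponents, the extreme ones being $\pm L_0$.
\begin{enumerate}
\item The number of zeros with $y_1\le\Im z\le y_2$ is $L_0(y_2-y_1)/\pi+O(1)$, uniformly in $y_1\le y_2$.
\item There is an integer $q\ge1$ such that $|\Delta(z)|\ge c\min\{1,\dist(z,\Delta^{-1}(0))\}^q$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is \cite[Part~III, Problem~206.2]{PS}. For the second, the translates $\Delta(z+\cdot)$ lie in the solution space of one linear differential equation with constant coefficients, of order $q$ say. Fix a norm on this space. The leading coefficients at the two extreme exponents are fixed nonzero multiples of $e^{\pm L_0z}$, so the translates have norm at least $c$. It remains to prove $|f(0)|\ge c\min\{1,\dist(0,f^{-1}(0))\}^q$ on the unit sphere. A sequence $f_i$ violating this for every $c$ has a subsequence converging to some $f\neq0$, which vanishes at $0$ to an order $j<q$. By Hurwitz's theorem, $f_i$ has $j$ zeros tending to $0$, and $f_i(0)$ divided by their product has a nonzero limit. This is a contradiction.
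\end{proof}

\subsection{The Krylov subspace and its generating function}
\begin{lemma}\label{lem:point}
If $\psi\in\KK_{m+1}+\mathcal V_\lambda$, then $\|\psi\|_*\le C\sqrt m\,\|\psi\|$.
\end{lemma}
\begin{proof}
The components of $\psi$ lie in the kernel of $\partial^{\deg\phi+1}(\partial^2-\sigma^2)^m(\partial^2-\lambda^2)$. This is a translation invariant space of dimension at most $Cm$. Let $\{e_j\}$ be an orthonormal basis of it in $L^2(0,\tau)$. By averaging, $\sum_j|e_j(t)|^2\le Cm$ for some $t\in[0,\tau]$. Thus $|f(t)|^2\le Cm\int_0^\tau|f|^2$ for every $f$ in the space. Apply this to $f(\cdot-t)$.
\end{proof}

For a linear functional $\ell$, define the even meromorphic functions
\[
U(z):=(z^2-\HH^2)^{-1}\phi,\qquad G_\ell(z):=\ell(U(z)).
\]
For $\zeta\in\C$, let $S_\zeta$ be the inverse of $\RR_\zeta$ on $\ker P_\zeta$, extended by zero on the range of $P_\zeta$. For small $\xi=z^2-\zeta^2$ we have
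\begin{equation}\label{eq:laurent}
U(z)=\sum_{j\ge0}\xi^{-j-1}\RR_\zeta^jP_\zeta\phi-\sum_{j\ge0}\xi^jS_\zeta^{j+1}\phi.
\end{equation}
Since $\RR_\zeta$ is nilpotent on the range of $P_\zeta$, the first sum is finite and its nonzero coefficients are linearly independent. At $\zeta=\sigma$ we obtain
\begin{equation}\label{eq:taylor}
G_\ell(z)=-\sum_{j\ge0}(z^2-\sigma^2)^j\,\ell(\RR_\sigma^{-j-1}\phi).
\end{equation}
Thus $\ell$ annihilates $\KK_{m+1}$ if and only if $\ell(\phi)=0$ and $G_\ell$ is divisible by $(z^2-\sigma^2)^m$ near $\sigma$.

\section{An equivalent problem for entire functions}\label{sec:model}
In this section we identify the functions $G_\ell$. Nothing in it depends on $m$ or $\sigma$.

\subsection{Two lengths}
Since $\phi$ is a polynomial, substitution shows that
\begin{equation}\label{eq:polyres}
(z-\HH)^{-1}\phi(\theta)=\sum_{j\ge0}z^{-j-1}\phi^{(j)}(\theta)+e^{z\theta}v(z,e^{hz}),
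\end{equation}
where
\[
v(z,w):=\mathsf M(z,w)^{-1}\mathsf c(z),\qquad\mathsf c(z):=-\sum_{j\ge0}z^{-j-1}\mathcal B\phi^{(j)}.
\]
Let $Y_1,\dots,Y_{4nK}$ be the entries of the vectors $w^kv$ with $-K\le k<K$. Define the involution $f^\#(z,w):=w^{-1}f(-z,1/w)$, and let $W$ be the span of all $Y_i$ and $Y_i^\#$ over $\F:=\C(z)$.

\begin{lemma}\label{lem:W}
There are integers $N,\nu\ge0$ and a polynomial $d(z,w)$ of degree $N$ in $w$, with $d(z,0)\not\equiv0$, such that
\[
W=\Span_\F\{w^j/d:\ -\nu\le j<N+\nu\}.
\]
Moreover, $d$ divides $\mathsf D$ in $\C[z,w,w^{-1}]$, and $w^Nd(-z,1/w)=\pm d(z,w)$.
\end{lemma}
\begin{proof}
Work first over the algebraic closure $\overline\F$. Call a finite-dimensional space of rational functions of $w$ \emph{full} if it is spanned by the functions $(w-\alpha)^{-j}$, $1\le j\le n_\alpha$, and $w^j$, $0\le j<n_\infty$, for some integers $n_\alpha$ and $n_\infty$.

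The vectors $v_k=w^kv$, $-K\le k<K$, are the unique solution of
\[
v_{k+1}=wv_k,\qquad zv_0-\sum_{k=-K}^{K-1}H_kv_k-wH_Kv_{K-1}=\mathsf c.
\]
The matrix of this system is a regular linear pencil in $w$. In its Weierstrass form, each block of the solution is $\sum_j(w-\alpha)^{-j-1}Z^jx$ or $\sum_jw^jZ^jx$, with $Z$ nilpotent and $x$ independent of $w$. The nonzero vectors $Z^jx$ are linearly independent, so the entries of a block span a full space. Sums of full spaces are full. The map $\#$ also preserves fullness, and it exchanges $n_0$ and $n_\infty$. Hence $W$ spans a full space with $n_0=n_\infty=:\nu$.

Partial fractions now give the stated basis, where $w^\nu d$ is the least common denominator of $W$. This denominator has coefficients in $\F$, so by comparing dimensions the basis is also one over $\F$. Normalize $d$ to be primitive in $\C[z][w]$. Since $\mathsf DY_i$ and $\mathsf DY_i^\#$ are Laurent polynomials in $w$, Gauss's lemma shows that $d$ divides $\mathsf D$. Finally, $W^\#=W$ makes $w^Nd(-z,1/w)$ a constant multiple of $d$, and the square of the constant is one.
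\end{proof}

We now define
\begin{equation}\label{eq:lengths}
L_0:=\frac{Nh}2,\qquad L:=L_0+\nu h,\qquad\kappa:=\frac{L_0}L,\qquad\Delta(z):=e^{-L_0z}d(z,e^{hz}).
\end{equation}
The exponential polynomial $\Delta$ is even or odd, and its extreme exponents are $\pm L_0$.

\subsection{Description of the functionals}
For an entire function $g$ and an integer $s$, put
\[
[g]_s:=\sup_{z\in\C}|g(z)|(1+|z|)^se^{-L|\Re z|}.
\]
If $g(\zeta)=0$, the maximum principle on the unit disc around $\zeta$ gives
\begin{equation}\label{eq:divide}
\Big[\frac g{z-\zeta}\Big]_s\le C[g]_s,\qquad\Big[\frac g{z-\zeta}\Big]_{s+1}\le C(1+|\zeta|)[g]_s,
\end{equation}
where $C$ depends only on $s$ and $L$.

\begin{proposition}\label{prop:model}
Suppose that $N>0$. There is an even entire function $E$, equal to $\Delta$ times a rational function, whose zeros are the poles of $U$, with multiplicities. There is also an integer $s\ge0$ with the following properties.
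\begin{enumerate}
\item For every bounded functional $\ell$ on $X$, the function $EG_\ell$ is even and entire, and $[EG_\ell]_{-s}\le C\|\ell\|_{X^*}$.
\item For every even entire $g$ with $[g]_s<\infty$ there is a functional $\ell$ with
\[
EG_\ell=g,\qquad\ell(\phi)=0,\qquad|\ell(\psi)|\le C[g]_s\|\psi\|_*\quad(\psi\in X).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Throughout the proof $w=e^{hz}$. Note that $2zU(z)=(z-\HH)^{-1}\phi-(-z-\HH)^{-1}\phi$.

\emph{Step 1: growth.} Write $\theta=kh+t$ with $0\le t\le h$ and $-K\le k<K$. By \eqref{eq:polyres}, each component of $2zU(z)(\theta)$ is a polynomial in $\theta$ and $1/z$ plus $e^{zt}Y_i-e^{z(h-t)}Y_i^\#$ for some $i$. Moreover,
\begin{equation}\label{eq:tile}
e^{zt}w^j/d=e^{z(t+jh-L_0)}/\Delta(z).
\end{equation}
For $0\le t\le h$ and $-\nu\le j<N+\nu$, the exponents $t+jh-L_0$ fill exactly the interval $[-L,L]$. By Lemma~\ref{lem:W}, there are therefore a polynomial $p_1\ne0$ and an integer $s_1$ such that $p_1\Delta G_\ell$ is entire and $[p_1\Delta G_\ell]_{-s_1}\le C\|\ell\|_{X^*}$.

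\emph{Step 2: functionals with derivatives.} By Lemma~\ref{lem:W}, there is a polynomial $p_2\ne0$ such that each function $2zp_2w^j/d$, $-\nu\le j<N+\nu$, is a combination of the $Y_i$ and $Y_i^\#$ whose coefficients are polynomials in $z$ divisible by $z^{\deg\phi+1}$. After multiplying $p_2$ by $p_2(-z)$, and by $z$ if necessary, we may assume that $p_2/\Delta$ is even. Let $s_2$ bound the degrees of the coefficients.

Let $g$ be even with $[g]_1<\infty$. By the Paley--Wiener theorem, $g(z)=\int_{-L}^Le^{zt}\gamma(t)\dd t$ with $\|\gamma\|_{L^2}\le C[g]_1$. Cut $[-L,L]$ into intervals of length $h$ and use \eqref{eq:tile}. This gives
\[
2zp_2g/\Delta=f_1(z)+f_2(-z),
\]
where $f_1$ and $f_2$ are finite sums of terms $p(z)Y_i\int_0^he^{zt}\tilde\gamma(t)\dd t$. Here $p$ is divisible by $z^{\deg\phi+1}$, $\deg p\le s_2$, and $\|\tilde\gamma\|_{L^2}\le C[g]_1$. If $Y_i$ is the $l$th entry of $w^kv$, such a term is the value at $(z-\HH)^{-1}\phi$ of the functional
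\[
\psi\mapsto\int_0^h\tilde\gamma(t)\,(p(\partial)\psi_l)(kh+t)\dd t,
\]
because $p(\partial)$ annihilates the first sum in \eqref{eq:polyres}. So $f_1$ and $f_2$ come from functionals $\ell_1$ and $\ell_2$. As $2zp_2g/\Delta$ is odd, $\ell=(\ell_1-\ell_2)/2$ satisfies $G_\ell=p_2g/\Delta$. Its norm on $C^{s_2}$ is at most $C[g]_1$.

\emph{Step 3: the function $E$.} By Step~1, $p_1\Delta U$ is entire. By Step~2, in which $g$ can be chosen nonzero at any given point, $U$ has at least the poles of $p_2/\Delta$. The pole orders of $U$ therefore agree with the zero orders of $\Delta$ at all but finitely many points, and $E$ exists. The quotient $E(-z)/E(z)$ is rational, has no zeros or poles, and tends to $1$ at the origin. Hence $E$ is even. The first assertion follows from Step~1 and \eqref{eq:divide}. Furthermore, $p_3:=p_2E/\Delta$ is an even polynomial, and the functional of Step~2 has $EG_\ell=p_3g$.

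\emph{Step 4: removing polynomial factors.} Suppose that $EG_\ell$ is divisible by $\xi=z^2-\zeta^2$. By \eqref{eq:laurent}, $G_{\ell\circ S_\zeta}$ is the regular part of $G_\ell/\xi$ at $\xi=0$. The order of the principal part is at most the order of the pole of $U$. By the linear independence in \eqref{eq:laurent}, the principal part equals $G_{\ell_0\circ P_\zeta}$ for a functional $\ell_0$ whose norm is at most a constant, depending on $\zeta$, times that of $\ell$. So
\[
\ell':=\ell\circ S_\zeta+\ell_0\circ P_\zeta\quad\text{satisfies}\quad G_{\ell'}=G_\ell/\xi.
\]
If $\zeta$ is not an eigenvalue, then $\ell'=\ell\circ\RR_\zeta^{-1}$ and $\ell'(\phi)=-G_\ell(\zeta)=0$.

Fix $\zeta_0$ outside the spectrum, take $s\ge2s_2+3$, and apply Step~2 to $(z^2-\zeta_0^2)^{s_2+1}g$. First remove $s_2$ factors $z^2-\zeta_0^2$. Since $\RR_{\zeta_0}^{-1}$ is smoothing, the resulting functional is bounded on $X$. Next remove the factors of $p_3$. Finally remove the last factor $z^2-\zeta_0^2$. This makes the functional bounded for $\|\cdot\|_*$ and zero at $\phi$.
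\end{proof}

Step~1 also shows that $U$ has finitely many poles if $N=0$. The requirement on the spectral components of $\phi$ in Assumption~\ref{ass} is therefore equivalent to $N>0$.

We record some consequences. Lemma~\ref{lem:exp} carries over to $E$, with $\gtrsim$ in place of $\ge c$ and possibly a larger $q$. Fix a nonconstant polynomial $Q(z)=\prod_{i=1}^l(z^2-z_i^2)$, formed from distinct pairs of simple eigenvalues that are zeros of $E$, with $l$ so large that
\[
E_0:=E/Q\quad\text{satisfies}\quad[E_0]_s<\infty.
\]

\begin{corollary}\label{cor:weights}
Let $\lambda$ be a simple eigenvalue. Then $P_\lambda\phi\ne0$ if and only if $E(\lambda)=0$. In that case $1\lesssim\|P_\lambda\phi\|\lesssim1$, and $g=EG_\ell$ satisfies $|g(\lambda)|\lesssim|\ell(P_\lambda\phi)|\lesssim|g(\lambda)|$ for every bounded functional $\ell$.
\end{corollary}
\begin{proof}
The first claim and the identity $\ell(P_\lambda\phi)=2\lambda g(\lambda)/E'(\lambda)$ follow from \eqref{eq:laurent}. Both $E$ and $D/E$ are exponential polynomials times rational functions, so Lemma~\ref{lem:spectrum} gives $1\lesssim|E'(\lambda)|\lesssim1$. It also gives $\|P_\lambda\phi\|\lesssim1$. For the lower bound we may assume $Q(\lambda)\neq0$. Apply Proposition~\ref{prop:model} to $g=E_0/(z^2-\lambda^2)$. By \eqref{eq:divide}, this yields a functional of norm at most $C$ with $\ell(P_\lambda\phi)=1/Q(\lambda)$.
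\end{proof}

\section{The extremal problem for an imaginary shift}\label{sec:extremal}
We must now find out how large an entire function of type $L$ can be if it is bounded on the imaginary axis and divisible by $(z^2-\sigma^2)^m$. In this section $\sigma=\jmath\omega$ with $\omega\ge0$. Put
\[
R:=\frac{2m}L,\qquad\chi(x):=\frac{\sqrt{1+x}-1}{\sqrt{1+x}+1}\,e^{2\sqrt{1+x}}.
\]
The function $\chi$ is familiar from the asymptotics of Bessel functions of large order \cite[Chapter~8]{Wa}. It is holomorphic off $(-\infty,-1]$, has modulus one on this cut, and has a single, simple zero at $0$. For real $x>-1$, we have $|\chi(x)|<1$ if $x<\beta^2$ and $|\chi(x)|>1$ if $x>\beta^2$. Indeed, with $t=\sqrt{1+x}$, the number $\frac12\log|\chi(x)|$ equals $t-\artanh t$ for $t<1$ and $t-\artanh(1/t)$ for $t>1$.

For $0\le a<b$, let $\Sigma$ be the closure of $\{\jmath y:\ |y|<a\text{ or }|y|>b\}$.

\begin{proposition}\label{prop:u}
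There are numbers $0\le a\le\omega<b$ with
\begin{equation}\label{eq:width}
b-a\le\rho R,
\end{equation}
and an even subharmonic function $u$ on $\C$, continuous off $\pm\sigma$, with the following properties.
\begin{enumerate}
\item The function $u$ vanishes on $\Sigma$. The function $u-L|\Re z|$ is nonpositive, and it is bounded near infinity.
\item There are a real number $u_0$ and a density $0\le\mu\le C$, vanishing on $(a,b)$ and at least $c$ on $[2b,\infty)$, such that
\begin{equation}\label{eq:potential}
u(z)=u_0+m\log|z^2-\sigma^2|+\int_0^\infty\log|1+z^2/y^2|\,\mu(y)\dd y.
\end{equation}
\item If $\omega\le\beta R$, then $a=0$, $b=\sqrt{\omega^2+R^2}$ and $u(z)=m\log|\chi((z^2-\sigma^2)/R^2)|$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: a family of candidates.} For $0\le a<\omega$ define $b>\omega$ by
\begin{equation}\label{eq:ab}
(\omega^2-a^2)(b^2-\omega^2)=R^2\omega^2.
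\end{equation}
If $\omega=0$, take $a=0$ and $b=R$. In the right half-plane let
\[
u(z):=L\,\Re\int_{\jmath b}^z\frac{\sqrt{\zeta^2+a^2}\sqrt{\zeta^2+b^2}}{\zeta^2+\omega^2}\dd\zeta,
\]
and extend it by $u(-\bar z)=u(z)$. The integrand is real on the positive real axis, so $u$ is even. It is $1+O(\zeta^{-2})$ at infinity, so $u-L|\Re z|$ is bounded there. For $a=0$, differentiation gives the formula in the third assertion.

On $\Sigma$ the integrand is nonnegative. Hence $u$ is constant on each component of $\Sigma$, and the jump of its normal derivative gives the Riesz density
\[
\mu(y)=\frac L\pi\,\frac{\sqrt{(y^2-a^2)(y^2-b^2)}}{|y^2-\omega^2|}.
\]
On the rest of the imaginary axis the integrand is imaginary, so $u$ is harmonic there, except at $\pm\sigma$. By \eqref{eq:ab}, its singular part at these points is $m\log|z^2-\sigma^2|$. For $a<y<b$ we have
\begin{equation}\label{eq:gap}
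\frac{\mathrm d}{\mathrm dy}u(\jmath y)=L\,\frac{\sqrt{(y^2-a^2)(b^2-y^2)}}{y^2-\omega^2}.
\end{equation}
If $\omega\le\beta R$, we choose $a=0$. Then $b\le\rho R$, $u=0$ on $\Sigma$, and $u\le0$ on the imaginary axis.

\emph{Step 2: the choice of $a$ for $\omega>\beta R$.} The number $I(a):=-u(\jmath a)$ is the principal value integral of \eqref{eq:gap} over $(a,b)$. It is continuous in $a\in[0,\omega)$, and $I(0)=-m\log\chi(\omega^2/R^2)<0$. For $a>0$ substitute
\[
\tilde y=\frac{ab}y,\qquad x=\frac{y-\tilde y}{b-a}\in[-1,1],\qquad\sqrt{(y^2-a^2)(b^2-y^2)}=(b-a)\,y\sqrt{1-x^2}.
\]
The exchange of $y$ and $\tilde y$ reverses the sign of $x$. Integration by parts therefore gives
\begin{equation}\label{eq:I}
I(a)=\frac{L(b-a)}2\int_0^1\frac x{\sqrt{1-x^2}}\,\log\left|\frac{y^2-\omega^2}{\tilde y^2-\omega^2}\right|\dd x,
\end{equation}
where $\tilde y<\sqrt{ab}<y$ for $x>0$. If $ab\ge\omega^2$, then $y^2+\tilde y^2>2\omega^2$, so the logarithm is positive and $I(a)>0$. This happens for $a$ close to $\omega$, since then $b\to\infty$. We can thus choose $a\in(0,\omega)$ with $I(a)=0$, and this choice has $ab<\omega^2$. Now $u=0$ on $\Sigma$, and $u\le0$ on the imaginary axis by \eqref{eq:gap}.

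\emph{Step 3: the width for $\omega>\beta R$.} Let $x_0\in(0,1)$ be the value of $x$ at $y=\omega$, and put $t_0=\sqrt{1-x_0^2}$. Equation \eqref{eq:ab} says that $t_0=R/(b-a)$. Direct computation gives
\[
\frac{|x^2-x_0^2|}{x_0^2}=\frac{|y^2-\omega^2|\,(\omega^2-\tilde y^2)}{(\omega^2-ab)^2}\ge\frac{|y^2-\omega^2|}{\omega^2-\tilde y^2},
\]
where we used $\omega^2-\tilde y^2\ge\omega^2-ab>0$. Insert this into \eqref{eq:I} and substitute $t=\sqrt{1-x^2}$. Since $I(a)=0$, we obtain
\[
0\le\int_0^1\log\frac{|t_0^2-t^2|}{1-t_0^2}\dd t=2\,(t_0\artanh t_0-1).
\]
The increasing function $t\artanh t$ equals one at $t=1/\rho$. Hence $t_0\ge1/\rho$, which is \eqref{eq:width}.

\emph{Step 4: the remaining properties.} The Phragm\'en--Lindel\"of principle in each half-plane gives $u\le L|\Re z|$. Put $A=\omega^2-a^2$ and $B=b^2-\omega^2$. Then $(\pi\mu/L)^2$ is at most $1+A/B$ for $y\ge b$, at most $1+B/A$ for $y<a$, and at least $3/4$ for $y\ge2b$. If $\omega\le\beta R$, then $A\le B$ and the second range is empty. Otherwise \eqref{eq:width} gives $A,B\le CR\omega$, while $AB=R^2\omega^2$, so both ratios are bounded.

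Finally, $u$ and the right-hand side of \eqref{eq:potential} are subharmonic, have the same Riesz measure, and are bounded above by $O(1+|z|)$. Their difference is harmonic, and its mean modulus on large circles grows at most linearly. It is therefore affine, and being even it is constant.
\end{proof}

The function $e^u$ solves the extremal problem up to polynomial factors, uniformly in the shift.

\begin{proposition}\label{prop:extremal}
Fix an integer $s\ge0$ and let $z_0\in\C$.
\begin{enumerate}
\item Every entire $g$ divisible by $(z^2-\sigma^2)^m$ satisfies $|g(z_0)|\lesssim[g]_{-s}\,e^{u(z_0)}$.
\item There is an even entire $g$, divisible by $(z^2-\sigma^2)^m$, with $[g]_s\le1$ and $|g(z_0)|\gtrsim e^{u(z_0)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $[g]_{-s}=1$. The function $f(z)=1+b+\sqrt{z^2+b^2}$ is holomorphic off $\Sigma$, and $|f|^2\ge(1+b)^2+|z^2+b^2|\ge1+|z|^2$. Hence $\log|g|-u-s\log|f|$ is subharmonic and bounded above on $\C\setminus\Sigma$. Its boundary values on $\Sigma$ are at most $s\log\sqrt2$. The extended maximum principle gives the same bound everywhere, which proves the first assertion. The second is proved in Appendix~\ref{app}.
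\end{proof}

\section{The resolution limit}\label{sec:limit}
We can now determine the error of every simple pair up to polynomial factors.

\begin{theorem}\label{thm:law}
Let Assumption~\ref{ass} hold, and let $\lambda$ be a simple eigenvalue. If $P_\lambda\phi=0$, then $\varepsilon_m(\lambda)\gtrsim1$. If $P_\lambda\phi\ne0$ and $\sigma$ is imaginary, then
\[
e^{u(\lambda)}\lesssim\varepsilon_m(\lambda)\lesssim e^{u(\lambda)}.
\]
\end{theorem}
\begin{proof}
Let $\varphi$ and $\psi$ attain $\varepsilon:=\varepsilon_m(\lambda)$, and put $\eta=\varphi-\psi$. The operator $\RR_\sigma^{-1}$ commutes with $P_\lambda$ and is scalar on $\mathcal V_\lambda$. Thus $P_\lambda\psi=\alpha P_\lambda\phi$ for some $\alpha\in\C$. Lemmas~\ref{lem:spectrum} and~\ref{lem:point} give $\|\eta\|_*+\|P_\lambda\eta\|_\infty\lesssim\varepsilon$. Since $\varphi=\alpha P_\lambda\phi+P_\lambda\eta$, we get $1\lesssim\varepsilon$ if $P_\lambda\phi=0$, and $1\lesssim|\alpha|+\varepsilon$ otherwise.

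In the latter case take $g$ from Proposition~\ref{prop:extremal}(2) with $z_0=\lambda$, and take $\ell$ from Proposition~\ref{prop:model}(2). By \eqref{eq:taylor}, $\ell$ annihilates $\KK_{m+1}$. Corollary~\ref{cor:weights} then gives
\[
|\alpha|e^{u(\lambda)}\lesssim|\ell(\alpha P_\lambda\phi-\psi)|=|\ell(\eta-P_\lambda\eta)|\lesssim\varepsilon.
\]
Since $e^{u(\lambda)}\le e^{L|\Re\lambda|}\lesssim1$, the lower bound follows.

Conversely, the Hahn--Banach theorem provides a functional $\ell$ that annihilates $\KK_{m+1}$ and satisfies $\|\ell\|_{X^*}\le C$ and $\ell(P_\lambda\phi)=\dist(P_\lambda\phi,\KK_{m+1})$. The function $g=EG_\ell$ is divisible by $(z^2-\sigma^2)^m$ and has $[g]_{-s}\le C$. Hence $|g(\lambda)|\lesssim e^{u(\lambda)}$ by Proposition~\ref{prop:extremal}(1), and Corollary~\ref{cor:weights} completes the proof.
\end{proof}

Let $\mathcal N_m(\sigma)$ be the number of pairs $\pm\lambda$ with $\varepsilon_m(\lambda)<(2+m+|\sigma|+|\lambda|)^{-C_0}$.

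\begin{theorem}\label{thm:barrier}
Let Assumption~\ref{ass} hold and let the constant $C_0$ be sufficiently large. For all $m\ge1$ and all real or imaginary shifts,
\[
\mathcal N_m(\sigma)\le\frac{2\rho}\pi\,\kappa m+C.
\]
The factor $\rho$ may be replaced by $1$ if $\sigma$ is real, and by $\sqrt{1+|\sigma|^2/R^2}$ if $\sigma$ is imaginary with $|\sigma|\le\beta R$.
\end{theorem}
\begin{proof}
The multiple eigenvalues contribute at most $C$. By Theorem~\ref{thm:law} and Corollary~\ref{cor:weights}, a simple eigenvalue can contribute only if it is a zero of $E$.

Let $\sigma$ be imaginary. By \eqref{eq:potential}, $u(z)$ increases with $|\Re z|$ when $\Im z$ is fixed. If $|\Im\lambda|\notin[a,b]$, it follows that $u(\lambda)\ge u(\jmath\Im\lambda)=0$, and so $\varepsilon_m(\lambda)\gtrsim1$. By Lemma~\ref{lem:exp}, the number of remaining pairs is at most
\[
\frac{L_0(b-a)}\pi+C=\frac2\pi\,\kappa m\,\frac{b-a}R+C.
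\]
Now apply Proposition~\ref{prop:u}.

Let $\sigma$ be real, and write $\hat z=\sqrt{z^2-\sigma^2}$. The identities $2(\Re\hat z)^2=|\hat z^2|+\Re(\hat z^2)$ and $2(\Im\hat z)^2=|\hat z^2|-\Re(\hat z^2)$ show that $|\Re\hat z|\le|\Re z|$ and $|\Im\hat z|\ge|\Im z|$. Also $|z|\le|\hat z|+|\sigma|$. Suppose that $|\Im\lambda|>R$, and take $g_0$ from Proposition~\ref{prop:extremal}(2) for the shift zero and the point $\hat\lambda$. Then $g(z):=g_0(\hat z)$ is even, entire and divisible by $(z^2-\sigma^2)^m$. It satisfies $[g]_s\le(1+|\sigma|)^s$ and $|g(\lambda)|\gtrsim1$. With this $g$, the proof of Theorem~\ref{thm:law} gives $\varepsilon_m(\lambda)\gtrsim1$. At most $L_0R/\pi+C$ pairs remain.
\end{proof}

\section{Sharpness and the best shift}\label{sec:sharp}
For a non-normal operator, a good subspace need not produce good Ritz values. In this section we show that here it does. Assume that $\|\cdot\|$ comes from the inner product used by the method, and that $\sigma$ is imaginary.

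The method does not break down, since otherwise $U$ would be rational. Let $p$ be the monic characteristic polynomial of the $m\times m$ Hessenberg matrix. Then $\psi_m:=p(\RR_\sigma^{-1})\phi$ is nonzero and orthogonal to $\KK_m$. The returned approximations are the zeros of
\[
f(z):=\frac1{\|\psi_m\|}\,p\Big(\frac1{z^2-\sigma^2}\Big).
\]

\begin{lemma}\label{lem:ritz}
For all $z_0\ne\pm\sigma$ we have $|f(z_0)|\lesssim1+|E(z_0)|e^{-u(z_0)}$. Furthermore,
\[
\lim_{z\to\sigma}\frac{|f(z)|\,e^{u(z)}}{|E(z)|}\gtrsim1.
\]
\end{lemma}
\begin{proof}
By continuity we may assume that $z_0$ is neither zero nor an eigenvalue. Take $g_0$ from Proposition~\ref{prop:extremal}(2) and put
\[
g(z):=\frac{E_0(z)-E_0(z_0)\,g_0(z)/g_0(z_0)}{z^2-z_0^2}.
\]
By \eqref{eq:divide}, $[g]_s\lesssim1+|E_0(z_0)|e^{-u(z_0)}$. Let $\ell$ be the functional of Proposition~\ref{prop:model}(2). Modulo $(z^2-\sigma^2)^m$, the function $G_\ell$ agrees near $\sigma$ with
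\[
\frac1{Q(z)(z^2-z_0^2)}=\sum_{i=0}^l\frac{c_i}{z^2-z_i^2},\qquad\text{where }\sum_{i=0}^lc_i=0.
\]
Together with \eqref{eq:taylor} and $\ell(\phi)=0$, this gives $\ell(\RR_\sigma^{-j}\phi)=\sum_ic_i(z_i^2-\sigma^2)^{-j}$ for $0\le j\le m$. Hence $\ell(\psi_m)/\|\psi_m\|=\sum_ic_if(z_i)$. This is the divided difference of $f$, as a function of $z^2$, at $z_0^2,\dots,z_l^2$. By Lemma~\ref{lem:point} its modulus is $\lesssim[g]_s$.

For $i\ge1$ we have $f(z_i)P_{z_i}\phi=P_{z_i}\psi_m/\|\psi_m\|$, and so $|f(z_i)|\le C\sqrt m$. By Newton's formula, $f(z_0)$ is the value of the interpolant at the fixed nodes $z_1^2,\dots,z_l^2$ plus $Q(z_0)$ times the divided difference. This proves the first bound.

For the second, let $\ell=\langle\psi_m,\cdot\rangle/\|\psi_m\|$. It annihilates $\KK_m$, and $\ell(\RR_\sigma^{-m}\phi)=\|\psi_m\|$. By \eqref{eq:taylor}, $g=(z^2-\sigma^2)EG_\ell$ is divisible by $(z^2-\sigma^2)^m$, and $fg/E\to-1$ as $z\to\sigma$. Propositions~\ref{prop:model}(1) and~\ref{prop:extremal}(1) give $|g|\lesssim e^u$, which proves the claim.
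\end{proof}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass} hold. For each $m$, run $m$ iterations with a shift $\sigma=\jmath\omega_m$ at distance at least $1/m$ from the spectrum, where $0\le\omega_m\le\beta R$ and $\omega_m/R\to t$. For every $\epsilon>0$ there is a $\delta>0$ such that, for all large $m$, at least
\[
\Big(\frac2\pi\,\kappa\sqrt{1+t^2}-\epsilon\Big)m
\]
pairs $\pm\lambda$ both satisfy $\varepsilon_m(\lambda)\le e^{-\delta m}$ and lie within $e^{-\delta m}$ of a returned pair.
\end{theorem}
\begin{proof}
In this proof constants may also depend on $t$ and $\epsilon$. All points considered have modulus $O(m)$, so $\lesssim$ hides powers of $m$.

Choose $0\le y_1\le t\le y_2<\sqrt{1+t^2}$ with $y_2-y_1\ge\sqrt{1+t^2}-\epsilon$, and with $y_1>0$ if $t>0$. Then $|\chi(\zeta^2+t^2)|<1$ on the segment $\jmath[y_1,y_2]$. Choose $\eta>0$ and thin convex neighborhoods $\Omega_1\Subset\Omega_2\Subset\Omega_3\Subset\Omega_4$ of this segment such that, for large $m$,
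\[
\chi_m(z):=\chi\big((z^2-\sigma^2)/R^2\big)^m
\]
is holomorphic with $|\chi_m|=e^u\le e^{-2\eta m}$ within distance one of $R\Omega_4$. For large $m$ we have $\sigma\in R\Omega_1$.

By Lemmas~\ref{lem:spectrum} and~\ref{lem:exp}, $E$ vanishes at $\frac2\pi\kappa(y_2-y_1)m+O(1)$ simple eigenvalues with $Ry_1<\Im\lambda<Ry_2$. Their real parts are $O(\log m)$, so the unit discs around them lie in $R\Omega_1$. By Theorem~\ref{thm:law} they satisfy $\varepsilon_m(\lambda)\lesssim e^{-2\eta m}$. It remains to find a zero of $f$ near all but $O(\log m)$ of them.

Put $\Gamma:=f\chi_m/E$. Its poles in $R\Omega_4$ are zeros of $E$, and Lemma~\ref{lem:ritz} gives
\[
|\Gamma|\lesssim1+e^{-2\eta m}/|E|,\qquad|\Gamma(\sigma)|\gtrsim1.
\]
Let $q$ be the exponent of Lemma~\ref{lem:exp}(2) for $E$, and set $\delta=\eta/q$ and $\varrho=e^{-\delta m}$. Then $|\Gamma|\lesssim1$ at distance at least $\varrho^2$ from the zeros of $E$, which are $\gtrsim1$ apart. Cauchy's integral over $|z-\lambda|=\varrho^2$ shows that the principal part of $\Gamma$ at a pole $\lambda$ is $\lesssim\varrho$ for $|z-\lambda|\ge\varrho$.

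Subtract from $\Gamma$ its $O(m)$ principal parts in $R\Omega_4$. The result $\Gamma_0$ is holomorphic in $R\Omega_4$, and
\begin{equation}\label{eq:close}
|\Gamma-\Gamma_0|\lesssim\varrho\quad\text{at distance at least $\varrho$ from the zeros of $E$.}
\end{equation}
Thus $|\Gamma_0(\sigma)|\gtrsim1$, and $|\Gamma_0|\lesssim1$ on $R\Omega_3$ by the maximum principle.

Jensen's formula, after a conformal map of $R\Omega_3$ onto the disc, shows that $\Gamma_0$ has $O(\log m)$ zeros in $R\Omega_2$. Divide $\Gamma_0$ by the corresponding Blaschke factors of $R\Omega_3$. The quotient has no zeros in $R\Omega_2$, and its modulus is $\lesssim1$ there and $\gtrsim1$ at $\sigma$. By Harnack's inequality its modulus is $\gtrsim1$ on $R\Omega_1$. On $R\Omega_1$, each Blaschke factor has modulus at least $c/m$ outside the unit disc around its zero. Consequently
\[
|\Gamma_0|\ge e^{-C\log^2m}\quad\text{on $R\Omega_1$ outside $O(\log m)$ unit discs.}
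\]

By Lemma~\ref{lem:exp}, only $O(\log m)$ zeros of $E$ lie within distance one of these discs. For each of the other eigenvalues under consideration, \eqref{eq:close} gives $|\Gamma-\Gamma_0|<|\Gamma_0|$ on $|z-\lambda|=\varrho$. So $\Gamma$ has winding number zero on this circle. Inside it, $\chi_m$ has no zero, $f$ has no pole, and $E$ has exactly one zero. Hence $f$ has exactly one zero there.
\end{proof}

By Lemma~\ref{lem:exp}, applied to $D$, a horizontal strip of fixed width contains a bounded number of eigenvalues. For large $m$ there is therefore an admissible $\omega_m\in[\beta R-1,\beta R]$. Since $\sqrt{1+\beta^2}=\rho$, Theorems~\ref{thm:barrier} and~\ref{thm:sharp} have the following consequence.

\begin{corollary}
Under Assumption~\ref{ass}, and for every sufficiently large $C_0$,
\[
\lim_{m\to\infty}\frac1m\max_\sigma\mathcal N_m(\sigma)=\frac{2\rho}\pi\,\kappa,
\]
where the maximum is over all real and imaginary shifts. For each fixed imaginary shift, $\mathcal N_m(\sigma)/m\to2\kappa/\pi$.
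\end{corollary}

Note that the window $|\Im\lambda|<\sqrt{\omega^2+R^2}$ of a shift with $0<\omega<\beta R$ contains the window $|\Im\lambda|<R$ of the shift zero. Moving the shift up the imaginary axis thus widens the resolved range by up to about twenty percent. Beyond $\omega=\beta R$ the window splits into two parts.

\section{The factor $\kappa$ and two examples}\label{sec:examples}
\begin{proposition}\label{prop:kappa}
Let Assumption~\ref{ass} hold. If $H_K$ is nonsingular, then $\kappa=1$. If the delay matrices have the form \eqref{eq:hinf}, then $\kappa\le r/(r+1)$, where $r$ is the rank of $[A_1\ \cdots\ A_K]$.
\end{proposition}
\begin{proof}
In the first case $H_{-K}$ is nonsingular too. Hence $v=O(w^{-K})$ as $w\to\infty$ and $v=O(w^K)$ as $w\to0$. All $Y_i$ and $Y_i^\#$ are then bounded at $w=0$, so $\nu=0$.

In the second case, the entries of $w^{K-1}v$ and $w^{-K}v$ lie in $W$. Lemma~\ref{lem:W} gives $v=O(w^{\nu-K})$ at infinity and $v=O(w^{K-\nu})$ at zero. Suppose that $\nu<K$, so that $v$ vanishes at both points. The first block row of $\mathsf M$ is bounded at $w=\infty$, and the second is bounded at $w=0$. From $\mathsf Mv=\mathsf c$ we get $\mathsf c=0$, which contradicts $N>0$. Thus $\nu\ge K$.

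The matrix $\sum_{k\ge1}A_kw^{-k}$ has rank at most $r$, so $\mathsf D$ has degree at most $Kr$ in $1/w$. By symmetry the same holds in $w$. Therefore $N\le2Kr$, and $\kappa=N/(N+2\nu)\le r/(r+1)$.
\end{proof}

\subsection{Example 1}
Take $n=K=h=1$, $H_0=0$, $H_1=\diag(1,2)$, $H_{-1}=-\diag(2,1)$ and $\phi=[1\ \ 1]^\top$. Then
\[
w^2\mathsf D=(w^2-zw-2)(2w^2-zw-1)
\]
has four distinct roots. All of them are poles of $v$, because $\mathsf c=z^{-1}[-1\ \ 1]^\top$. Assumption~\ref{ass} holds, with $N=4$ and $\kappa=1$. So $0.7637\ldots$ is the best constant that is valid for all problems covered by the assumption.

\subsection{Example 2}
The first test problem of \cite{AM} has $n=K=h=1$ and
\[
\mathsf M(z,w)=\begin{bmatrix}z-10-a_1/w&-0.1\\-c_0&z+10+a_1w\end{bmatrix},
\]
with $a_1\ne0$ and $M(0)$ nonsingular. Let $\phi\ne0$ be constant, so that $\mathsf c=-M(0)\phi/z\ne0$. The two roots of $\mathsf D$ behave like $-z/a_1$ and $a_1/z$ for large $z$. They are therefore distinct and are exchanged by the symmetry, so $N$ is $0$ or $2$. The first entry of $\mathsf Dv$ is $(z+10+a_1w)\mathsf c_1+0.1\mathsf c_2$, which cannot vanish at both roots. Hence $N=2$. Since $v$ is bounded at $w=0$ and $w=\infty$, we have $\nu\le1$, and the proof of Proposition~\ref{prop:kappa} gives $\nu=1$.

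Thus $L=2$ and $\kappa=1/2$. With either of the shifts $0$ and $3\pi\jmath/4$ used in \cite{AM}, the method resolves asymptotically $m/\pi=0.318\ldots m$ pairs. Suitable shifts near $\jmath\beta m$ resolve $\rho m/\pi=0.381\ldots m$ pairs, and no real or imaginary shift does better.

\section{Conclusions and outlook}\label{sec:concl}
Under Assumption~\ref{ass}, the best real or imaginary shift lets the structure preserving infinite Arnoldi method resolve asymptotically $0.7637\ldots\kappa$ pairs per iteration. The inner product has no effect on this limit. A fixed polynomial initial function affects it only through the integers $N$ and $\nu$.

The limit concerns eigenfunctions. It does not forbid a Ritz value from lying close to an eigenvalue whose eigenfunction is unresolved. The constants depend on the problem, so for large $n$ the asymptotic regime may begin late. We have not treated incommensurate delays, shifts that change during the iteration, or initial functions that depend on $m$, as they do after a restart. Finally, delay terms of low rank admit a compressed infinite Arnoldi method \cite{VJM}. It would be interesting to know whether a structure preserving compression removes the factor $\kappa$.

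\appendix
\section{Proof of Proposition~\ref{prop:extremal}(2)}\label{app}
We replace the density in \eqref{eq:potential} by unit masses, a standard device for approximating subharmonic functions \cite{Yu}. The details are given because the bounds must be uniform in $m$ and $\sigma$.

Let $F(y)=\int_0^y\mu$, and choose $y_j$ with $F(y_j)=j$ for $j\ge1$. Since $\mu\le C$, these points are at least $c$ apart from each other and from $0$. Discard the boundedly many points with $|y_j-|\Im z_0||\le1$, and let $\tilde F$ be the counting function of the others. Then $0\le F-\tilde F\le C\min\{1,y\}$. With the product taken over the retained points, define
\[
g_1(z):=e^{u_0}(z^2-\sigma^2)^m\prod_j\big(1+z^2/y_j^2\big).
\]
For $|\Re z|\ge1$, integration by parts gives
\begin{equation}\label{eq:atom}
\big|\log|g_1(z)|-u(z)\big|\le C\int_0^\infty\frac{\min\{1,y\}\,|z|^2}{y\,|y^2+z^2|}\dd y\le C\log(2+|z|).
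\end{equation}
For the last step, split the integral at $|z|/2$ and $2|z|$, and use $|y^2+z^2|\ge c|z|(1+|y-|\Im z||)$ in the middle part. We know that $u\le L|\Re z|$, and $|g_1|$ increases with $|\Re z|$ because its zeros are imaginary. Hence $[g_1]_{-s_0}\le C$ for a fixed integer $s_0$.

Next we show that $|g_1(z_0)|\gtrsim e^{u(z_0)}$. If $|\Re z_0|\ge1$, this follows from \eqref{eq:atom}. Otherwise move horizontally from $1+\jmath\Im z_0$ to $z_0$. The factor $(z^2-\sigma^2)^m$ cancels in $\log|g_1|-u$, and the integral in \eqref{eq:potential} does not increase. The logarithm of the modulus of the product decreases by at most
\[
\sum_j\log\Big(1+\frac1{(y_j-|\Im z_0|)^2}\Big)\le C.
\]
So \eqref{eq:atom} at $1+\jmath\Im z_0$ gives the claim.

Finally, since $\mu\ge c$ on $[2b,\infty)$, the first $s+s_0$ retained points are at most $2b+C\le C(m+|\sigma|)$. Divide $g_1$ by the corresponding factors $z^2+y_j^2$. By \eqref{eq:divide}, the quotient $g$ satisfies $[g]_s\lesssim1$, and still $|g(z_0)|\gtrsim e^{u(z_0)}$. Normalizing $g$ completes the proof.\qed

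\end{document}
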